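# Adding Noise to Orthogonal Matching Pursuit: Upper and Lower Bounds for Support Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether deliberately added noise can improve support recovery by orthogonal matching pursuit (OMP). It can, by a factor that is nearly the square root of the sparsity. We draw one Gaussian vector, add it to the response when scoring columns, and subtract it when fitting coefficients. For every design, with high probability, all scores then stay within the noise level of their noiseless values, however many iterations are run.

Under restricted strong convexity (RSC) and Gaussian noise, this forward-only algorithm recovers the support at signal strength of order $\sigma\sqrt{\log d/n}$, with no incoherence parameter. Ordinary OMP, in contrast, can miss a coefficient of order $\sigma\sqrt{s^*/n}$ in an $s^*$-sparse vector, even on a nearly orthogonal design. We also show that our signal strength condition, including its dependence on the condition number, is optimal among active-set methods.

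## 1 Introduction

In sparse linear regression one observes $\mathbf A\in\mathbb R^{n\times d}$ and $\mathbf y=\mathbf A\bar{\mathbf x}+\boldsymbol\eta$, where $\bar{\mathbf x}$ has $s^*$ nonzero entries. Support recovery asks for a short list of indices that contains the support $\mathbf S^*$. OMP builds this list one index at a time and never removes an index.

Suppose the columns have norm $\sqrt n$ and the noise has level $\sigma$. The natural target is to recover the support once every nonzero coefficient exceeds a multiple of $\sigma\sqrt{\log d/n}$. OMP reaches this target under irrepresentability [19], under mutual incoherence [1], and for certain random designs [6]. Under RSC alone, its $\ell_2$ error bounds [21] lose a factor $\sqrt{s^*}$, as do the analyses of hard thresholding pursuit in [14, 18]. The target is known to be attainable by methods that also delete variables [20] or optimize a nonconvex penalty [9, 22].

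Somani, Gupta, Jain and Netrapalli [15] replaced the factor $\sqrt{s^*}$ for OMP by $1+\gamma$, where

$$\gamma=\big\|\mathbf A_{\mathbf S^*\setminus\mathbf S}^T\mathbf A_{\mathbf S}(\mathbf A_{\mathbf S}^T\mathbf A_{\mathbf S})^{-1}\big\|_\infty$$

and $\mathbf S$ is the selected set. RSC allows $\gamma$ to be of order $\sqrt{s^*}$. They also noticed that, on their lower-bound matrix, a little noise makes OMP perform better, because it occasionally selects a correct column by chance. This suggests a question: *can noise be added on purpose so as to improve the worst-case guarantee of OMP?*

We show that it can, and that it removes $\gamma$ entirely. The obstacle for OMP is selection bias. When two incorrect columns have similar scores, OMP takes the one that the noise favors. The resulting errors in the fit share a sign, and together they can cancel the score of a true column (Theorem 4.2). Scoring against $\mathbf y+\boldsymbol\omega$ while fitting to $\mathbf y-\boldsymbol\omega$ turns the accumulated error into a martingale (Theorem 3.2). This yields support recovery (Theorem 3.1) under a signal strength condition that is optimal for active-set methods (Theorem 4.3).

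Splitting a Gaussian observation into two independent copies is a known device [11, 13], related to randomized selective inference [17] and now often called data fission [8]. Usually one copy selects a model and the other is examined afterwards. That use does not repair OMP, as Theorem 4.2 shows. Our observation is that the second copy can be fed back into *every* iteration without creating bias.

The reusable holdout [3] also uses noise to control adaptivity, with an error that grows with the number of adaptive rounds. Fletcher and Rangan [5] studied the successive projections of OMP through Brownian motion, with the randomness coming from the design. Randomized sparse recovery algorithms have also been used for model averaging [4] and for escaping local minima [10].

**Notation:** $\mathbf A_i$ is the $i$th column of $\mathbf A$, and $\mathbf A_{\mathbf S}$ is the submatrix with columns in $\mathbf S$. The smallest magnitude of a nonzero entry of $\bar{\mathbf x}$ is $|\bar x_{\min}|$. After $k$ steps, $\mathbf S_k$ is the selected set and $\mathbf P_k$ is the orthogonal projection onto the span of its columns.

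## 2 Preliminaries and Setting

The design $\mathbf A$ and the $s^*$-sparse vector $\bar{\mathbf x}$ are fixed, and

$$\mathbf y=\mathbf A\bar{\mathbf x}+\boldsymbol\eta,\qquad \boldsymbol\eta\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I).$$

Throughout, $\delta\in(0,1)$, and the iteration budget $s$ satisfies $s+s^*\le d$.

**Definition 2.1 (Restricted eigenvalues).** Let $\rho_l^-$ and $\rho_l^+$ be the minimum and maximum of $\|\mathbf A\mathbf x\|_2^2$ over $l$-sparse unit vectors. The restricted condition number is $\widetilde\kappa_l=\rho_1^+/\rho_l^-$.

**Definition 2.2 (Dithered pursuit).** Draw $\boldsymbol\omega\sim\mathcal N(\mathbf 0,\tau^2\mathbf I)$ once, independently of $\boldsymbol\eta$. The $(\tau,\theta)$-pursuit starts from $\mathbf S_0=\emptyset$ and repeatedly adds the index $i\notin\mathbf S_k$ with the largest score $|\mathbf A_i^T\mathbf r_k(\theta)|$, where

$$\mathbf r_k(\theta)=(\mathbf y+\boldsymbol\omega)-\mathbf P_k(\mathbf y-\theta\boldsymbol\omega).\tag{2.1}$$

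Ties go to the smallest index.

The case $\tau=0$ is OMP [12]. The case $\theta=-1$ is OMP applied to $\mathbf y+\boldsymbol\omega$, and $\theta=0$ perturbs only the scores. Our algorithm takes $\tau=\sigma$ and $\theta=1$, with a stopping rule based on

$$\lambda=\sigma\sqrt{8\rho_1^+\log(2d/\delta)}.\tag{2.2}$$

**Algorithm 1: Dithered OMP**

1. Draw $\boldsymbol\omega\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$. Set $\mathbf S_0=\emptyset$ and $\mathbf x_0=\mathbf 0$.
2. For $k=0,\dots,s-1$:
   - Set $\mathbf r_k=\mathbf y+\boldsymbol\omega-\mathbf A\mathbf x_k$ and $j=\arg\max_{i\notin\mathbf S_k}|\mathbf A_i^T\mathbf r_k|$.
   - If $|\mathbf A_j^T\mathbf r_k|\le3\lambda$, leave the loop.
   - Set $\mathbf S_{k+1}=\mathbf S_k\cup\{j\}$.
   - Let $\mathbf x_{k+1}$ minimize $\|\mathbf A\mathbf x-(\mathbf y-\boldsymbol\omega)\|_2$ over vectors supported on $\mathbf S_{k+1}$.
3. Return the last set $\mathbf S$ and the last iterate $\hat{\mathbf x}$.

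An iteration costs the same as an iteration of OMP. We compare $\mathbf r_k$ with the *noiseless residual* of the same selected set,

$$\mathbf p_k=(\mathbf I-\mathbf P_k)\mathbf A\bar{\mathbf x}.$$

**Table 1.** Support recovery by greedy methods under RSC, up to constants. Here $\kappa=\rho^+/\rho^-$, columns have norm $\sqrt n$, and signal strength is in units of $\sigma\sqrt{\log d/n}$. The earlier results allow sub-Gaussian noise, while ours uses Gaussianity.

| Method | Forward only | Support size | Signal strength |
|---|---|---|---|
| Hard thresholding pursuit [14, 18] | no | $\kappa^2s^*$ | $\sqrt{s^*}\,\mathrm{poly}(\kappa)$ |
| Forward–backward [20] | no | $\mathrm{poly}(\widetilde\kappa)\,s^*$ | $\mathrm{poly}(\widetilde\kappa)$ |
| OMP [15] | yes | $\widetilde\kappa s^*\log(5\kappa)$ | $(1+\gamma)\widetilde\kappa$ |
| Dithered OMP (Theorem 3.1) | yes | $\widetilde\kappa s^*$ | $\widetilde\kappa$ |

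## 3 Upper bounds for dithered OMP

**Theorem 3.1 (Support recovery).** *Suppose that $s\ge17\,\widetilde\kappa_{s+s^*}s^*$ and*

$$|\bar x_{\min}|\ge\frac{12\,\sigma}{\rho^-_{s+s^*}}\sqrt{\rho_1^+\log\frac{2d}{\delta}}.\tag{3.1}$$

*With probability at least $1-2\delta$, the output of Algorithm 1 satisfies*

$$\mathbf S^*\subseteq\mathbf S\qquad\text{and}\qquad\|\hat{\mathbf x}-\bar{\mathbf x}\|_\infty\le2\sigma\sqrt{\frac{\log(2s/\delta)}{\rho_s^-}}.\tag{3.2}$$

**Remark 1:** Condition (3.1) is the condition of [15, Theorem 3.1] with $\gamma$ replaced by an absolute constant. The support size is also smaller by a logarithm, but that comes from the way we count steps and not from the dither. For $\sigma=0$ the algorithm is OMP, so [15, Theorem 4.2] shows that the order $\widetilde\kappa s^*$ is needed.

**Remark 2:** The error bound in (3.2) is at most $|\bar x_{\min}|/6$. Keeping the entries of $\hat{\mathbf x}$ whose magnitude exceeds this bound therefore gives the exact support and signs.

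The main ingredient requires no assumption on the design.

**Theorem 3.2 (Accuracy of the scores).** *For every $\mathbf A$, $\bar{\mathbf x}$ and $s$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\|\mathbf A^T(\mathbf r_k-\mathbf p_k)\|_\infty\le\lambda\quad\text{at every step }k.$$

**Proof sketch of Theorems 3.1 and 3.2** (see Appendix B for details): The vectors $\mathbf u=\boldsymbol\eta+\boldsymbol\omega$ and $\mathbf v=\boldsymbol\eta-\boldsymbol\omega$ are independent, and

$$\mathbf r_k=\mathbf p_k+\mathbf u-\mathbf P_k\mathbf v.\tag{3.3}$$

So the algorithm sees $\mathbf v$ only in directions that it has already selected. Let $\mathbf q_1,\mathbf q_2,\dots$ be the Gram–Schmidt vectors of the selected columns. Each $\mathbf q_l^T\mathbf v$ is a fresh Gaussian variable, and

$$\mathbf A_i^T\mathbf P_k\mathbf v=\sum_{l\le k}(\mathbf A_i^T\mathbf q_l)(\mathbf q_l^T\mathbf v)$$

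is a martingale. By Bessel's inequality its total conditional variance is at most $2\sigma^2\|\mathbf A_i\|_2^2$, whatever the number of steps. Until it stops, the algorithm is therefore an approximate version of *noiseless* OMP, and a deterministic count finishes the proof. $\square$

In ordinary OMP, $\mathbf q_l$ is chosen after looking at $\mathbf q_l^T\boldsymbol\eta$, so the corresponding sum can drift.

The same argument bounds the generalization error without any condition on $|\bar x_{\min}|$. Only the weak coefficients incur a factor $\log d$.

**Theorem 3.3 (Generalization error).** *Suppose that $s\ge17\,\widetilde\kappa_{s+s^*}s^*$. Let $s_w$ be the number of indices with $0<|\bar x_i|<8\lambda/\rho^-_{s+s^*}$. With probability at least $1-2\delta$,*

$$\frac1n\|\mathbf A(\hat{\mathbf x}-\bar{\mathbf x})\|_2^2\le\frac{\sigma^2}{n}\Big(4s+6\log\frac1\delta+128\,\widetilde\kappa_{s+s^*}\,s_w\log\frac{2d}\delta\Big).$$

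### 3.1 Unknown noise level

Algorithm 1 uses the exact value of $\sigma$. If only an upper bound $\tau\ge\sigma$ is known, we modify it as follows. Draw $\boldsymbol\omega\sim\mathcal N(\mathbf 0,\tau^2\mathbf I)$ and define $\lambda$ by (2.2) with $\tau$ in place of $\sigma$. Give column $i$ the score

$$\max\big\{|\mathbf A_i^T\mathbf r_k(0)|,\ |\mathbf A_i^T\mathbf r_k(1)|\big\}.$$

Stop after $s$ steps, or when no unselected column has a score above $7\lambda$.

**Theorem 3.4.** *Suppose that $\tau\ge\sigma$, $s\ge24\,\widetilde\kappa_{s+s^*}s^*$ and*

$$|\bar x_{\min}|\ge\frac{23\,\tau}{\rho^-_{s+s^*}}\sqrt{\rho_1^+\log\frac{2d}\delta}.$$

*With probability at least $1-3\delta$, the modified algorithm selects all of $\mathbf S^*$.*

### 3.2 Gaussian ensemble

To control $\gamma$, Corollary 3.3.2 of [15] takes identity covariance and $n\gtrsim(s^*)^2\log d$. For dithered OMP, a sample size linear in $s^*$ suffices for every well-conditioned covariance.

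**Corollary 3.5.** *Let the rows of $\mathbf A$ be independent $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ vectors, independent of the noise, with $\Sigma_{ii}\le1$ and $\boldsymbol\Sigma\succeq\mathbf I/\kappa$. Take $s=\lceil153\kappa s^*\rceil$. There is a universal constant $C$ such that, if*

$$n\ge C\kappa s^*\log\frac{2d}\delta\qquad\text{and}\qquad|\bar x_{\min}|\ge72\,\kappa\sigma\sqrt{\frac{\log(2d/\delta)}n},$$

*then (3.2) holds with probability at least $1-3\delta$.*

## 4 Lower bounds

We show two things:

- Among the pursuits (2.1) with $|\theta|\le1$, a loss of order $\sqrt{s^*}$ occurs unless $\theta\tau^2=\sigma^2$. In particular, it occurs for OMP.
- No active-set method improves on (3.1) by more than a constant factor.

The proofs are in Appendix C.

### 4.1 Failure without the right dither

Fix $\epsilon\in(0,1/10]$, $s^*\ge5/\epsilon^2$ and $n\ge d\ge(s^*)^5$. Put $N=s^*-1$ and $m=\lfloor\epsilon^2N\rfloor$. Choose numbers

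$$1+\epsilon/2\ge\phi_1>\dots>\phi_{2m}>1,\qquad\text{and set}\quad\nu_j=1-\phi_j^2/N.$$

Take the following $d$ vectors in $\mathbb R^n$. All inner products that are not specified are zero.

- Unit vectors $\mathbf e_1,\dots,\mathbf e_N$. We write $\mathbf z$ for their sum.
- Groups $j=1,\dots,2m$ of vectors $\mathbf g$ with $\|\mathbf g\|_2^2=\nu_j$. An even group has one vector. An odd group has two, with inner product $\epsilon\nu_j$.
- A unit vector $\mathbf h$ with $\mathbf h^T\mathbf g=(-1)^{j+1}\epsilon\nu_j/\sqrt m$ for each $\mathbf g$ in group $j$.
- A further $d-s^*-3m$ unit vectors, called *null columns*.

Each $\mathbf g$ in group $j$ defines a *decoy*

$$\mathbf a=\frac{\phi_j}{N}\mathbf z+\mathbf g.\tag{4.1}$$

The two decoys of an odd group are called *twins*. The columns of $\mathbf A/\sqrt n$ are the $\mathbf e_i$, the vector $\mathbf h$, the decoys and the null columns. The true support consists of the $\mathbf e_i$ and $\mathbf h$.

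As in [15], the decoys lean toward the sum of the true columns $\mathbf e_i$, so they are selected first. The new feature is that exactly one twin from each pair is selected, and the noise decides which. The column $\mathbf h$ collects the resulting bias. The even groups keep the score of $\mathbf h$ small while this happens.

**Lemma 4.1.** *These vectors exist. All columns of $\mathbf A$ have norm $\sqrt n$, and $\|\mathbf A^T\mathbf A/n-\mathbf I\|_2\le5\epsilon$.*

**Theorem 4.2.** *Let $\sigma>0$, $\tau\ge0$ and $\theta\in[-1,1]$, and suppose that*

$$\Delta:=\frac{|\sigma^2-\theta\tau^2|}{\sqrt{\sigma^2+\tau^2}}>0.$$

*Put $T=d/(s^*)^4$. The following hold for the design above.*

*(a) There is an $s^*$-sparse $\bar{\mathbf x}$ with $|\bar x_{\min}|\ge\frac13\epsilon^2\Delta\sqrt{s^*/n}$ such that, with probability at least $1-1/s^*$, the $(\tau,\theta)$-pursuit has $\mathbf S^*\not\subseteq\mathbf S_k$ for all $k\le T$.*

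*(b) There are $s^*$-sparse vectors with arbitrarily large $|\bar x_{\min}|$ such that, with probability at least $1-1/s^*$, the OMP iterates satisfy $\mathbf S^*\subseteq\mathbf S_k$ and*

$$\|\mathbf x_k-\bar{\mathbf x}\|_\infty\ge\frac\sigma{\sqrt n}\Big(\frac{\epsilon^2}3\sqrt{s^*}-3\sqrt{\log s^*}\Big)\qquad\text{for all }2s^*\le k\le T.$$

For OMP we have $\Delta=\sigma$. Take $\epsilon=1/10$, let $d$ be a fixed large power of $s^*$, and let $s^*$ grow. On the instance in (a), Algorithm 1 recovers the support within $34s^*$ iterations with probability tending to one. OMP has still not recovered it after $d/(s^*)^4$ iterations.

Part (b) shows that the $\ell_\infty$ estimate stated at the end of [15, Theorem 3.1] does not hold for OMP in general. Its proof treats the selected set as independent of the noise, in (B.27) of that paper. Our counterexample does not concern the support inclusion in that theorem. By (3.2), the estimate does hold for dithered OMP, up to a constant.

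### 4.2 Optimality among active-set methods

An *active-set method* is a possibly randomized procedure with the following access to the data. It receives $\mathbf A^T\mathbf y$, together with $\mathbf A^T\boldsymbol\omega$ for one independent isotropic Gaussian vector $\boldsymbol\omega$. It then *opens* columns one at a time, and opening column $j$ reveals $\mathbf A^T\mathbf A_j$. Its computation is unrestricted.

This is enough to compute the gradient at any vector supported on opened columns. The class thus contains our algorithms, OMP, forward regression, forward–backward methods and hard thresholding pursuit. A column counts as opened once it has entered the working support.

**Theorem 4.3.** *Let $\sigma>0$, $\kappa\ge1$, $2\le s^*\le d/2$, $n\ge d$ and $\kappa^2s\le\sqrt d$. Consider any active-set method that opens at most $s$ columns. There is a design with $\rho_1^+=n$ and $\widetilde\kappa_l=\kappa$ for all $l\ge2$, and an $s^*$-sparse vector with*

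$$|\bar x_{\min}|=\frac{\sigma}{\rho^-_{s+s^*}}\sqrt{\frac{\rho_1^+\log d}{8}},$$

*for which the method opens all of $\mathbf S^*$ with probability at most $2d^{-1/8}$.*

## 5 Conclusion

OMP can lose a factor of nearly $\sqrt{s^*}$ in signal strength because the same noise drives its selections and its fit. One Gaussian vector, used with opposite signs in these two roles, removes the loss for every design satisfying RSC. The resulting forward-only method has the best signal strength condition available to an active-set method.

Our upper bounds rely on white Gaussian noise, and we leave their extension to general sub-Gaussian noise open. We have not optimized constants or evaluated the method empirically.

## A Gaussians along adaptively chosen directions

We use two standard facts. An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $Lt$ with probability at most $2e^{-t^2/2}$. Also, by [7],

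$$P\{\chi^2_s>2s+3t\}\le e^{-t}.\tag{A.1}$$

**Lemma A.1.** *Let $\mathbf u\sim\mathcal N(\mathbf 0,\sigma_u^2\mathbf I)$ and $\mathbf v\sim\mathcal N(\mathbf 0,\sigma_v^2\mathbf I)$ be independent. Select at most $s$ indices $j_1,j_2,\dots$ so that $j_{k+1}$, and the decision to stop after $k$ steps, are functions of $(\mathbf u,j_1,\dots,j_k,\mathbf P_k\mathbf v)$.*

*Let $\mathbf q_k$ be the normalization of $(\mathbf I-\mathbf P_{k-1})\mathbf A_{j_k}$, with $\mathbf q_k=\mathbf 0$ if this vector vanishes or the procedure has stopped. Put $\xi_k=\mathbf q_k^T\mathbf v$, and let $\mathcal F_k$ be generated by $\mathbf u,\xi_1,\dots,\xi_k$. Then:*

*(i) $j_k$ and $\mathbf q_k$ are $\mathcal F_{k-1}$-measurable, and given $\mathcal F_{k-1}$, $\xi_k\sim\mathcal N(0,\sigma_v^2\|\mathbf q_k\|_2^2)$.*

*(ii) If $\mathbf a$ is a fixed vector, each $c_k$ is $\mathcal F_{k-1}$-measurable, and $\sum_kc_k^2\le V$ always, then*

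$$P\Big\{\max_{0\le k\le s}\Big|\mathbf a^T\mathbf u+\sum_{l\le k}c_l\xi_l\Big|>t\Big\}\le2\exp\Big(-\frac{t^2}{2(\sigma_u^2\|\mathbf a\|_2^2+\sigma_v^2V)}\Big).$$

*(iii) $\sum_k\xi_k^2$ is stochastically dominated by $\sigma_v^2\chi_s^2$.*

*Proof.* We show by induction that $j_1,\dots,j_k$ and $\mathbf P_k\mathbf v$ are $\mathcal F_k$-measurable, and that given $\mathcal F_k$,

$$(\mathbf I-\mathbf P_k)\mathbf v\sim\mathcal N\big(\mathbf 0,\sigma_v^2(\mathbf I-\mathbf P_k)\big).$$

For $k=0$ this is the independence of $\mathbf u$ and $\mathbf v$. If it holds for $k$, then $j_{k+1}$ and $\mathbf q_{k+1}$ are $\mathcal F_k$-measurable, and $\mathbf q_{k+1}$ lies in the range of $\mathbf I-\mathbf P_k$. Given $\mathcal F_k$, the orthogonal components $\xi_{k+1}\mathbf q_{k+1}$ and $(\mathbf I-\mathbf P_{k+1})\mathbf v$ are therefore independent Gaussians. Since $\mathbf P_{k+1}\mathbf v=\mathbf P_k\mathbf v+\xi_{k+1}\mathbf q_{k+1}$, this gives the induction step and (i).

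For (ii), write $M_k=\mathbf a^T\mathbf u+\sum_{l\le k}c_l\xi_l$. For real $\alpha$, the process

$$\exp\Big(\alpha M_k-\frac{\alpha^2}2\Big(\sigma_u^2\|\mathbf a\|_2^2+\sigma_v^2\sum_{l\le k}c_l^2\Big)\Big)$$

is a nonnegative supermartingale with mean one at time zero. Apply the maximal inequality and optimize over $\alpha$ of each sign.

For (iii), replace $\xi_k$ by an independent $\mathcal N(0,\sigma_v^2)$ variable whenever $\mathbf q_k=\mathbf 0$. By (i), the resulting $s$ variables are independent $\mathcal N(0,\sigma_v^2)$, and the sum of squares has not decreased. $\square$

## B Proofs of results in Section 3

Write $\rho=\rho^-_{s+s^*}$, $\widetilde\kappa=\rho_1^+/\rho$ and $\Lambda=\log(2d/\delta)$. For $k\le s$, put

$$f_k=\|\mathbf p_k\|_2^2,\quad\mu_k=\|\mathbf A^T\mathbf p_k\|_\infty,\quad\alpha_k=\|\bar{\mathbf x}_{\mathbf S^*\setminus\mathbf S_k}\|_1,\quad\beta_k=\|\bar{\mathbf x}_{\mathbf S^*\setminus\mathbf S_k}\|_2^2.$$

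The vector $\mathbf p_k$ is the image under $\mathbf A$ of an $(s+s^*)$-sparse vector that agrees with $\bar{\mathbf x}$ outside $\mathbf S_k$. It is orthogonal to the selected columns, and $f_k=\mathbf p_k^T\mathbf A\bar{\mathbf x}$. Hence

$$\rho\beta_k\le f_k\le\alpha_k\mu_k.\tag{B.1}$$

Since $\beta_k\ge|\bar x_{\min}|\alpha_k$, it follows that

$$\mathbf S^*\not\subseteq\mathbf S_k\quad\Longrightarrow\quad\mu_k\ge\rho\,|\bar x_{\min}|.\tag{B.2}$$

### B.1 Proof of Theorem 3.2

The vectors $\mathbf u=\boldsymbol\eta+\boldsymbol\omega$ and $\mathbf v=\boldsymbol\eta-\boldsymbol\omega$ are independent with covariance $2\sigma^2\mathbf I$. By (3.3), Algorithm 1 satisfies the hypothesis of Lemma A.1. For a fixed index $i$,

$$\mathbf A_i^T(\mathbf r_k-\mathbf p_k)=\mathbf A_i^T\mathbf u-\sum_{l\le k}(\mathbf A_i^T\mathbf q_l)\xi_l,\qquad\sum_l(\mathbf A_i^T\mathbf q_l)^2\le\rho_1^+.$$

By Lemma A.1(ii), the left side ever exceeds $\lambda$ in magnitude with probability at most $2\exp(-\lambda^2/(8\sigma^2\rho_1^+))=\delta/d$. Take a union bound over $i$. $\square$

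### B.2 Proof of Theorem 3.1

Call the step that adds $j$ to $\mathbf S_k$ *productive* if $|\mathbf A_j^T\mathbf p_k|\ge\mu_k/2$. The next lemma is deterministic. It starts from the usual recursion for weak greedy algorithms [16].

**Lemma B.1.** *If $s$ steps are taken and $\mathbf S^*\not\subseteq\mathbf S_s$, then fewer than $17\widetilde\kappa s^*$ of them are productive.*

*Proof.* All of $f_k,\alpha_k,\beta_k$ are positive for $k\le s$. By (B.1), a productive step satisfies

$$f_k-f_{k+1}\ge\frac{\mu_k^2}{4\rho_1^+}\ge\frac{f_k^2}{4\rho_1^+\alpha_k^2},\qquad\text{so}\qquad\frac1{f_{k+1}}-\frac1{f_k}\ge\frac1{4\rho_1^+\alpha_k^2}.$$

Let $F$ be the number of productive steps that select an index outside $\mathbf S^*$. These have $\alpha_{k+1}=\alpha_k$. Since $f_k$ never increases, summation by parts and (B.1) give

$$F\le4\rho_1^+\sum_{k<s}\alpha_{k+1}^2\Big(\frac1{f_{k+1}}-\frac1{f_k}\Big)\le4\widetilde\kappa\Big(\Phi_s+\sum_{k<s}D_k\Big),\tag{B.3}$$

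where $\Phi_k=\alpha_k^2/\beta_k$ and $D_k=(\alpha_k^2-\alpha_{k+1}^2)/\beta_k$.

A step outside $\mathbf S^*$ has $D_k=0$ and $\Phi_k=\Phi_{k+1}$. Suppose a step selects a true coefficient of magnitude $x$, and write $\alpha=\alpha_{k+1}$ and $\beta=\beta_{k+1}$. Then

$$D_k+\Phi_k-\Phi_{k+1}=\frac{4\alpha x-\alpha^2x^2/\beta+2x^2}{\beta+x^2}\le\frac{4\beta+2x^2}{\beta+x^2}\le4.$$

Let $t<s^*$ be the number of true indices selected. Summing gives $\sum_kD_k\le4t+\Phi_s$, and Cauchy–Schwarz gives $\Phi_s\le s^*-t$. So (B.3) yields $F\le16\widetilde\kappa s^*$. The number of productive steps is at most $F+t<17\widetilde\kappa s^*$. $\square$

*Support.* Work on the event of Theorem 3.2, and let $K$ be the number of steps taken. If index $j$ is added with score $H>3\lambda$, then

$$|\mathbf A_j^T\mathbf p_k|\ge H-\lambda\ge(H+\lambda)/2\ge\mu_k/2.$$

So every step is productive. If $K=s$, Lemma B.1 forces $\mathbf S^*\subseteq\mathbf S_K$, and then $\mu_K=0$. Otherwise the stopping rule applied. In both cases

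$$\mu_K\le4\lambda.\tag{B.4}$$

This did not use (3.1). Under (3.1) we have $\rho|\bar x_{\min}|>4\lambda$, so (B.2) gives $\mathbf S^*\subseteq\mathbf S_K$.

*Coefficients.* Let $\mathbf w_k$ be the vector supported on $\mathbf S_k$ with $\mathbf A\mathbf w_k=\mathbf q_k$, and let $\mathbf w_k=\mathbf 0$ after stopping. It is $\mathcal F_{k-1}$-measurable. The matrix $\mathbf W=[\mathbf w_1,\dots,\mathbf w_s]$ satisfies

$$\rho_s^-\|\mathbf W\mathbf c\|_2^2\le\|\mathbf A\mathbf W\mathbf c\|_2^2\le\|\mathbf c\|_2^2\qquad\text{for all }\mathbf c.$$

So each of its rows has squared norm at most $1/\rho_s^-$.

When $\mathbf S^*\subseteq\mathbf S_K$, we have $\hat{\mathbf x}-\bar{\mathbf x}=\sum_k\xi_k\mathbf w_k$. The entry of this sum at the $l$th selected index is $\sum_{k\ge l}(\mathbf w_k)_{j_l}\xi_k$, which we take to be zero if $l>K$. For $k\ge l$, the coefficient $(\mathbf w_k)_{j_l}$ is $\mathcal F_{k-1}$-measurable. Lemma A.1(ii), with $\mathbf a=\mathbf 0$ and $V=1/\rho_s^-$, shows that this entry exceeds the bound in (3.2) with probability at most $\delta/s$. Take a union bound over $l\le s$. $\square$

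### B.3 Proof of Theorem 3.3

We have $\mathbf A(\hat{\mathbf x}-\bar{\mathbf x})=\mathbf P_K\mathbf v-\mathbf p_K$, and the two terms are orthogonal. By Lemma A.1(iii) and (A.1), with probability at least $1-\delta$,

$$\|\mathbf P_K\mathbf v\|_2^2\le\sigma^2\big(4s+6\log(1/\delta)\big).$$

It remains to bound $f_K$ when (B.4) holds. If $\lambda=0$, then $f_K=0$ by (B.1). Otherwise put $t=8\lambda/\rho$. Every real $x$ satisfies $|x|\le x^2/t+t/4$, and $|x|\le x^2/t$ when $|x|\ge t$. Hence $\alpha_K\le\beta_K/t+s_wt/4$. By (B.1) and (B.4),

$$f_K\le4\lambda\alpha_K\le\frac{\rho\beta_K}2+\frac{8\lambda^2s_w}\rho\le\frac{f_K}2+\frac{8\lambda^2s_w}\rho.$$

Thus $f_K\le16\lambda^2s_w/\rho=128\sigma^2\widetilde\kappa s_w\Lambda$. $\square$

### B.4 Proof of Theorem 3.4

The case $\tau=0$ is covered by Theorem 3.1, so let $\tau>0$. Put $\theta^*=\sigma^2/\tau^2\in[0,1]$, $\mathbf u=\boldsymbol\eta+\boldsymbol\omega$ and $\mathbf v=\boldsymbol\eta-\theta^*\boldsymbol\omega$. These vectors are independent, with coordinate variances at most $2\tau^2$. Moreover,

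$$\mathbf r_k(\theta)=\mathbf p_k+\mathbf u-\mathbf P_k\mathbf v+(\theta-\theta^*)\mathbf P_k\boldsymbol\omega,\qquad\mathbf P_k\boldsymbol\omega=\frac{\mathbf P_k\mathbf u-\mathbf P_k\mathbf v}{1+\theta^*}.$$

So Lemma A.1 applies, although the algorithm does not know $\theta^*$. Each of the following events has probability at least $1-\delta$:

1. $\|\mathbf A^T(\mathbf u-\mathbf P_k\mathbf v)\|_\infty\le\lambda$ for all $k$, by the argument of Section B.1.
2. $\|\mathbf A^T\boldsymbol\omega\|_\infty\le\lambda/2$, by a union bound.
3. The projection of $\boldsymbol\omega$ onto the span of any $s$ columns has squared norm at most $5\tau^2s\Lambda$, by (A.1) and a union bound over at most $d^s$ sets.

Assume all three, and let $H$ be the largest score at step $k$. The map $\theta\mapsto|\mathbf A_i^T\mathbf r_k(\theta)|$ is convex, so its value at $\theta^*$ is at most the larger of its values at $0$ and $1$. Hence $\mu_k\le H+\lambda$. If the stopping rule applies, then $\mu_k\le8\lambda<\rho|\bar x_{\min}|$, and (B.2) finishes the proof.

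Suppose instead that $s$ steps are taken. An unproductive step that selects $j$ has $H>7\lambda$ and

$$|\mathbf A_j^T\mathbf P_k\boldsymbol\omega|\ge H-\lambda-\frac{H+\lambda}2>2\lambda.$$

Therefore $|\mathbf A_j^T(\mathbf I-\mathbf P_k)\boldsymbol\omega|>3\lambda/2$, and this step increases $\|\mathbf P_k\boldsymbol\omega\|_2^2$ by more than $9\lambda^2/(4\rho_1^+)=18\tau^2\Lambda$. By the third event there are at most $5s/18$ such steps. At least $13s/18>17\widetilde\kappa s^*$ steps are productive, so Lemma B.1 gives $\mathbf S^*\subseteq\mathbf S_s$. $\square$

### B.5 Proof of Corollary 3.5

Put $L=s+s^*$. For a set $\mathbf T$ of size $L$, the matrix $\mathbf A_{\mathbf T}\boldsymbol\Sigma_{\mathbf T\mathbf T}^{-1/2}$ is standard Gaussian. Its singular values lie within $\sqrt L+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [2]. Take $t=\sqrt n/4$ and a union bound over $\mathbf T$. For large enough $C$, with probability at least $1-\delta$, we get $\rho_1^+\le9n/4$ and $\rho_L^-\ge n/(4\kappa)$. Apply Theorem 3.1 conditionally on $\mathbf A$. $\square$

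## C Proofs of results in Section 4

### C.1 Proof of Lemma 4.1

After the vectors $\mathbf g$ are normalized, the prescribed Gram matrix is within $\epsilon+\sqrt3\epsilon<1$ of the identity in operator norm. It is therefore positive definite, and the vectors exist. A decoy has squared norm $\phi_j^2/N+\nu_j=1$.

The matrix $\mathbf A^T\mathbf A/n-\mathbf I$ is a sum of four symmetric parts:

- The entries between the $\mathbf e_i$ and the decoys have norm at most $1.05\sqrt{3m/N}\le1.82\epsilon$.
- The entries between $\mathbf h$ and the decoys have norm at most $\sqrt3\epsilon$.
- The entries $\phi_j\phi_{j'}/N$ between distinct decoys have norm at most $3m(1.05)^2/N\le0.34\epsilon$.
- The additional entries between twins have norm at most $\epsilon$.

The total is below $5\epsilon$. $\square$

### C.2 Proof of Theorem 4.2

We work with unit columns. Dividing all coefficients by $\sqrt n$ gives the stated scaling. The hypotheses imply $s^*\ge500$, $m\ge4$ and $\frac34\epsilon^2s^*\le m\le s^*/100$.

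Let the signal be $B\mathbf z+b\mathbf h$, where $b$ is chosen in Step 2 and $B\ge|b|$ is then taken large. Put $\mathbf u=\boldsymbol\eta+\boldsymbol\omega$, $\mathbf v=\boldsymbol\eta-\theta\boldsymbol\omega$ and $\sigma_u^2=\sigma^2+\tau^2$. Then

$$\mathbf r_k=B(\mathbf I-\mathbf P_k)\mathbf z+b(\mathbf I-\mathbf P_k)\mathbf h+\mathbf u-\mathbf P_k\mathbf v.\tag{C.1}$$

**Step 1: the first $2m+N$ selections.** Suppose the selected columns are $l<N$ of the $\mathbf e_i$ and one decoy from each group $j\le p$. Write $\mathbf g_j$ for the vector in (4.1) of the selected decoy. Let $\mathbf z'$ be the sum of the unselected $\mathbf e_i$, put $\psi=1-l/N$, and consider

$$\mathbf z'-\psi\sum_{j\le p}\frac{\phi_j}{\nu_j}\mathbf g_j.\tag{C.2}$$

This vector is orthogonal to every selected column. Modulo their span, $\mathbf z'\equiv\mathbf z$ and $\mathbf g_j\equiv-(\phi_j/N)\mathbf z$. So (C.2) is a positive multiple of $(\mathbf I-\mathbf P_k)\mathbf z$. Its inner products with the unselected columns are as follows.

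| Column | Inner product with (C.2) |
|---|---|
| unselected $\mathbf e_i$ | $1$ |
| decoy in a group $j>p$ | $\psi\phi_j$ |
| twin of a selected decoy | $(1-\epsilon)\psi\phi_j\in(0,1)$ |
| $\mathbf h$ | $-\psi\epsilon m^{-1/2}\sum_{j\le p}(-1)^{j+1}\phi_j$ |
| null column | $0$ |

The alternating sum lies in $[0,\phi_1]$, so the entry for $\mathbf h$ has magnitude below $1$. If $l=0$ and $p<2m$, the largest magnitude is attained exactly on group $p+1$. If $p=2m$, it is attained exactly on the unselected $\mathbf e_i$.

There are finitely many such states, so the gaps have a positive minimum. The last three terms of (C.1) have total norm at most $|b|+\|\mathbf u\|_2+\|\mathbf v\|_2$, which does not depend on $B$. For large enough $B$, with probability at least $1-1/(4s^*)$, the pursuit therefore selects one decoy from each group in order, and then all the $\mathbf e_i$. On the same event, both twins have positive correlation with the residual when their group is reached.

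Twins have equal inner products with every other column. By (2.1), their correlations with the residual then differ only through $\mathbf u$. The selected twin is thus the one whose vector $\mathbf g$ has the larger value of $\mathbf g^T\mathbf u$.

From now on, define $\mathbf g_j$ by this rule for every outcome of the noise. Let $\mathbf P$ be the projection onto the span of all the $\mathbf e_i$ and $\mathbf g_j$. These vectors are mutually orthogonal.

**Step 2: the bias.** We have

$$\mathbf P\mathbf h=\frac\epsilon{\sqrt m}\sum_{j=1}^{2m}(-1)^{j+1}\mathbf g_j.$$

Its squared norm $\chi$ is deterministic and at most $2\epsilon^2$. Put $F=\mathbf u^T\mathbf P\mathbf h$. As a function of $\mathbf u$, this is a maximum of linear forms of norm at most $\sqrt2\epsilon$, so it is $\sqrt2\epsilon$-Lipschitz. Even groups contribute mean zero, and the mean of the larger of two correlated Gaussians gives

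$$\mathbb EF=\frac{\epsilon\sigma_u}{\sqrt m}\sum_{j\text{ odd}}\sqrt{\frac{\nu_j(1-\epsilon)}\pi}\ \in\ [0.5,\,0.57]\cdot\epsilon\sqrt m\,\sigma_u.$$

Write $\mathbf v=c\,\mathbf u+\mathbf v'$ with $c=(\sigma^2-\theta\tau^2)/\sigma_u^2\in[-1,1]$. Then $\mathbf v'$ is independent of $\mathbf u$, and both $\mathbf v$ and $\mathbf v'$ have coordinate variance at most $\sigma_u^2$. Choose

$$b=\frac{c\,\mathbb EF}{1-\chi}.$$

Since $|c|\sigma_u=\Delta$,

$$\tfrac13\epsilon^2\Delta\sqrt{s^*}\le|b|\le\epsilon\sqrt m\,\sigma_u.\tag{C.3}$$

**Step 3: the remaining scores.** Let $R=2\sigma_u\sqrt{\log s^*}$. Each of the following $6m+4$ inequalities fails with probability at most $2/(s^*)^2$:

- $|\mathbf a^T\mathbf u|\le R$ for every decoy $\mathbf a$, and $|\mathbf h^T\mathbf u|\le R$.
- $|\mathbf g^T\mathbf v|\le R$ for every $\mathbf g$, and $|\mathbf z^T\mathbf v|\le\sqrt NR$.
- $|F-\mathbb EF|\le\sqrt2\epsilon R$ and $|(\mathbf P\mathbf h)^T\mathbf v'|\le\sqrt2\epsilon R$.

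For the last one, condition on $\mathbf u$. All of them hold with probability at least $1-1/(4s^*)$, and we assume so.

After Step 1 the residual is $\mathbf r=b(\mathbf I-\mathbf P)\mathbf h+\mathbf u-\mathbf P\mathbf v$. By the choice of $b$, the signal cancels against the bias:

$$|\mathbf h^T\mathbf r|=\big|\mathbf h^T\mathbf u-c(F-\mathbb EF)-(\mathbf P\mathbf h)^T\mathbf v'\big|\le1.3R.\tag{C.4}$$

An unselected twin $\mathbf a$ in group $j$ has $\mathbf P\mathbf a=(\phi_j/N)\mathbf z+\epsilon\mathbf g_j$ and $|\mathbf a^T(\mathbf I-\mathbf P)\mathbf h|\le\epsilon/\sqrt m$. Hence

$$|\mathbf a^T\mathbf r|\le\epsilon^2\sigma_u+R+\big(1.05/\sqrt N+\epsilon\big)R\le1.16R.\tag{C.5}$$

**Step 4: the null columns.** Their scores are independent copies of $|\mathcal N(0,\sigma_u^2)|$, and selecting one changes no other score. Put $x=2.6\sqrt{\log s^*}$. A null score exceeds $1.3R$ with probability at least

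$$\sqrt{\frac2\pi}\,\frac{x}{1+x^2}\,e^{-x^2/2}\ge\frac{3}{4x}(s^*)^{-3.38}\ge3(s^*)^{-4}.$$

There are at least $2d/3$ null columns, so the expected number above $1.3R$ is at least $2T$. By the Chernoff bound there are at least $T$ of them, except with probability $e^{-T/4}\le1/(4s^*)$. By (C.4) and (C.5), all of these are selected before $\mathbf h$ or any remaining twin. Together with (C.3), this proves (a).

**Step 5: part (b).** Now $\tau=0$, so $\mathbf u=\mathbf v=\boldsymbol\eta$. Keep $b$ and $\mathbf r$ as defined above, but give $\mathbf h$ a large coefficient $b'$, and then choose $B\ge b'$ large enough for Step 1.

The vector $(\mathbf I-\mathbf P)\mathbf h$ has inner product $1-\chi\ge0.98$ with $\mathbf h$, and at most $\epsilon$ in magnitude with every other unselected column. For large enough $b'$, OMP therefore selects $\mathbf h$ at step $2m+N+1\le2s^*$, except with a further probability $1/(4s^*)$. The error in its fitted coefficient is

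$$\frac{\mathbf h^T(\mathbf I-\mathbf P)\boldsymbol\eta}{1-\chi}=-b+\zeta,\qquad\text{where }\zeta=\frac{\mathbf h^T\mathbf r}{1-\chi}.$$

By (C.4), $|\zeta|\le1.33R$. The new residual is $\mathbf r-\zeta(\mathbf I-\mathbf P)\mathbf h$. By (C.5), each remaining twin has score at most $1.16R+1.33R\epsilon/\sqrt m<1.3R$.

The next $T$ selections are therefore null columns, which leave the coefficient of $\mathbf h$ unchanged. Its error has magnitude at least $|b|-1.33R$, and (C.3) gives (b). $\square$

### C.3 Proof of Theorem 4.3

Fix a set $\mathbf J$ of $s^*-2$ indices. Put $t=\sqrt{(\log d)/8}$ and $b=\kappa\sigma t/\sqrt n$. For distinct $i,j\notin\mathbf J$, define an instance as follows. The matrix $\mathbf A^T\mathbf A/n$ is the identity, except that its $(i,j)$ and $(j,i)$ entries equal $-(1-1/\kappa)$. The signal equals $b$ on $\mathbf J\cup\{i,j\}$ and is zero elsewhere. This instance has the stated parameters.

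Let $P_{ij}$ be the joint law of $\mathbf A^T\mathbf y$, $\mathbf A^T\boldsymbol\omega$ and the method's internal randomness. Let $P_0$ be the corresponding law when $\mathbf A^T\mathbf A=n\mathbf I$ and the signal equals $b$ on $\mathbf J$ only.

The two laws differ only in coordinates $i$ and $j$. Consider these two coordinates of $\mathbf A^T\mathbf y/(\sigma\sqrt n)$ in the basis $(1,\pm1)/\sqrt2$. Under $P_0$ they are independent standard Gaussians. Under $P_{ij}$ they are independent with laws $\mathcal N(\sqrt2t,1/\kappa)$ and $\mathcal N(0,2-1/\kappa)$. The same holds for the standardized $\mathbf A^T\boldsymbol\omega$, with zero means.

For $0<w<2$, the likelihood ratio of $\mathcal N(a,w)$ to $\mathcal N(0,1)$ has second moment $(w(2-w))^{-1/2}\exp(a^2/(2-w))$ under $\mathcal N(0,1)$. Multiplying the four factors gives

$$\mathbb E_0\Big(\frac{dP_{ij}}{dP_0}\Big)^2\le\kappa^2e^{2t^2}.$$

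Run the method on its initial data, answering every request as if $\mathbf A^T\mathbf A=n\mathbf I$. Let $E_{ij}$ be the event that this run opens $i$ or $j$. On instance $(i,j)$, the actual run agrees with this one until $i$ or $j$ is opened. So the method can succeed only on $E_{ij}$.

At most $s$ columns are opened, and there are at least $d/2$ indices outside $\mathbf J$. Averaging over pairs, some pair has $P_0(E_{ij})\le4s/d$. For that pair, Cauchy–Schwarz gives

$$P_{ij}(E_{ij})\le2\kappa e^{t^2}\sqrt{s/d}\le2d^{-1/8}.\qquad\square$$
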